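# Inadmissibility of the Moving Interval Method: A Distribution-Free Stein Effect for Sample Quantiles

Claude

*Autonomous unpublished manuscript*

**Abstract.** A continuous distribution on the real line is often discretized by cutting the line at $p$ sample quantiles (the "moving interval method"). Under $f$-divergence, the risk of this method is the same for all continuous distributions and is about $p/(2n)$. We ask what can be gained by a rule whose exact risk is no larger at any continuous distribution. First, for $p\ge2$ the method is inadmissible once each interval holds sufficiently many observations. Second, its leading term can be reduced at a prescribed distribution if and only if $p\ge3$. In that case the risk function of every minimax estimator of a $p$-variate normal mean is attainable as a local limit, and nothing better is. Third, when $p$ grows with $n$, the risk can be made of smaller order throughout a class of smooth densities.

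MSC(2020) *Subject Classification*: Primary 62C15; Secondary 62G30, 62G05

## 1 Introduction

Discretization replaces a continuous distribution by finitely many intervals and their probabilities. Let $X=(X_1,\dots,X_n)$ be an i.i.d. sample from an unknown continuous distribution function $F$, called the "mother distribution" in Sheena [9]. Fix levels
$$0=\lambda_0<\lambda_1<\dots<\lambda_{p+1}=1,\qquad m_i\triangleq\lambda_{i+1}-\lambda_i .$$
A *rule* $\delta$, possibly randomized, chooses cut points $\hat\xi_1\le\dots\le\hat\xi_p$ and assigns probability $m_i$ to the $i$th interval. Its risk is the expected $f$-divergence between the assigned and the true probabilities:
$$ED(\delta,F)\triangleq E\,L\bigl(F(\hat\xi_1),\dots,F(\hat\xi_p)\bigr),\qquad L(u)\triangleq\sum_{i=0}^p m_i\,f\Bigl(\frac{u_{i+1}-u_i}{m_i}\Bigr),$$
where $u_0=0$ and $u_{p+1}=1$. We assume that $f\in C^3(0,\infty)$ and that, for some $\beta$,
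$$f(1)=f'(1)=0,\qquad f''(1)=1,\qquad f''>0,\qquad |xf'''(x)|\le\beta f''(x).\tag{1}$$
This covers all $\alpha$-divergences, for which $f''(x)=x^{(\alpha-3)/2}$, and their symmetrizations. In particular it covers the Kullback–Leibler, Hellinger and $\chi^2$ divergences.

The "moving interval method" takes $\hat\xi_i=X_{(n_i)}$ with $n_i=n\lambda_i+O(1)$. Its risk $ED_P$ does not depend on $F$, and $2n\,ED_P\to p$. The "fixed interval method" instead fixes the cut points and estimates the probabilities by relative frequencies. Sheena [9] expanded both risks to order $n^{-2}$ and found that, for equal $m_i$ and symmetrized $\alpha$-divergence, the moving interval method is at least as good. A multivariate version is studied in [10].

We ask whether the moving interval method can itself be beaten. Call a rule *safe* if
$$ED(\delta,F)\le ED_P\quad\text{for every continuous }F.$$
This is an exact inequality at the given sample size.

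The closest earlier work is of two kinds. Brown [2] proved that the sample median is inadmissible over continuous distributions when $n$ is even. He also proved inadmissibility of the best invariant estimator of $F$ under Cramér–von Mises loss (see also Yu [14]). We take from this work the idea of breaking invariance with prescribed points of the line. On the other hand, the shrinkage of Stein [11] and James and Stein [6] has been carried over to asymptotically normal statistics, for example by Sen and Saleh [8] and Hansen [5]. Those results compare limiting risks and do not give safety.

Section 2.1 proves inadmissibility for $p\ge2$ (Theorem 1). Section 2.2 uses the small gain obtained there to turn approximately safe rules into safe ones. Section 2.3 determines the possible first-order gains for fixed $p$ (Theorem 2), and Section 2.4 treats growing $p$ (Theorem 3). The longer calculations are in the Appendix.

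## 2 Main Result

Fix $\Gamma\ge3$ and assume throughout that
$$\max_i m_i\le\Gamma\min_i m_i,\qquad |n_i-n\lambda_i|\le\Gamma .$$
Put $n_0\triangleq0$, $n_{p+1}\triangleq n+1$ and $a\triangleq nm_1$. Thus $a$ measures the number of observations per interval. Positive constants $c,C$ may change from line to line. Except in Section 2.3 and its proofs, they depend only on $\beta$ and $\Gamma$. With $x_*\triangleq\max(x,1/x)$, condition (1) gives
$$v_*^{-\beta}\le \frac{f''(xv)}{f''(x)}\le v_*^{\beta},\qquad |f'(x)|\le x_*^{\beta+1},\qquad f(x)\le(x-1)^2x_*^\beta .\tag{2}$$

Let $U_{(j)}\triangleq F(X_{(j)})$, with $U_{(0)}=0$ and $U_{(n+1)}=1$. Let $Z=(X,Z_{n+1})$ be the sample with one more observation, and let $Z^j$ be $Z$ with $Z_{(j)}$ deleted. For $\phi$ symmetric in the sample,
$$E\int_{U_{(j-1)}}^{U_{(j)}}\phi(X,v)\,dv=\frac1{n+1}\,E\,\phi\bigl(Z^j,F(Z_{(j)})\bigr).\tag{3}$$
Indeed, both sides equal $E[\phi(X,F(Z_{n+1}));\ Z_{n+1}\text{ has rank }j]$.

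### 2.1 Two or More Cut Points

A spacing that covers a prescribed point tends to carry more probability than an ordinary spacing. We move a cut point by one rank when prescribed points lie next to both of the first two cuts. Such a move suffers from selection bias, which we cancel by further moves.

Let $H$ and $M$ be large integers, chosen in the Appendix and depending only on $\beta,\Gamma$. Define weights on $\mathbb Z^2$ by
$$\begin{aligned}
\rho_1(\pm(2,-2))&=\pm1, & \rho_1(\pm(2H,-2H))&=\mp1/H,\\
\rho_1(\pm M,1)=\rho_2(-1,\pm M)&=\pm1/M, & \rho_1(\pm2M,1)=\rho_2(-1,\pm2M)&=\mp1/(2M),
\end{aligned}$$
with all other weights zero. Put $\|\rho\|\triangleq\sum_{i,y}|\rho_i(y)|$ and $B\triangleq2M+1$.

Let $\mathcal P$ be a partition of the line into finitely many intervals, called *bins*. For $y\in\mathbb Z^2$ put $K_l\triangleq n_l+y_l$, and define
$$E_y\triangleq\{\text{for }l=1,2,\text{ the bin of }Z_{(K_l)}\text{ contains }Z_{(K_l-B)}\text{ but not }Z_{(K_l+1)}\}.$$

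The rule $\delta_{\mathcal P}$ is as follows.

1. Draw $(i,y)$ with probability $|\rho_i(y)|/\|\rho\|$. Put $j=n_i+1$ if $\rho_i(y)>0$, and $j=n_i$ otherwise.
2. Check the condition in $E_y$, reading $Z_{(k)}$ as $X_{(k)}$ for $k<j$ and as $X_{(k-1)}$ for $k>j$. The rank $j$ itself does not occur in the condition.
3. If the condition holds, replace $n_i$ by $n_i+\operatorname{sgn}\rho_i(y)$. Cut at the resulting order statistics.

**Proposition 1.** *There is $a_0=a_0(\beta,\Gamma)$ such that, if $p\ge2$ and $a\ge a_0$, then for every $\mathcal P$ and every continuous $F$,*
$$ED(\delta_{\mathcal P},F)\le ED_P-\frac{c}{na}\,P_F(E_0).$$

The proof is in the Appendix.

**Theorem 1.** *If $p\ge2$ and $a\ge a_0$, there is a rule $\delta$ with $ED(\delta,F)<ED_P$ for every continuous $F$. The same rule works for all $f$ satisfying (1) with the given $\beta$.*

*–Proof–*
Draw rationals $t_1<t_2$ from a law that charges every such pair, and use $\delta_{\mathcal P}$ with the three bins they define. For any continuous $F$, some pair gives all three bins positive probability. For that pair $P_F(E_0)>0$, so Proposition 1 gives the result. *Q.E.D.*

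The ranks $n_i$ in Theorem 1 are arbitrary within $\Gamma$ of $n\lambda_i$. The inadmissibility is therefore not caused by poor rounding.

### 2.2 From Approximate to Exact Domination

Fix a continuous reference distribution $F_0$. From now on, $\mathcal P$ consists of $J\triangleq\lfloor n/\log^8n\rfloor$ bins of equal $F_0$-probability. Let $N_b$ be the number of observations of $X$ in bin $b$, and let $q_b$ be the $F$-probability of that bin. Put
$$\nu\triangleq\frac nJ,\qquad \kappa(F)\triangleq\frac{\max_b q_b}{\min_b q_b},\qquad G\triangleq\Bigl\{\frac{\nu}{2\Gamma}\le N_b\le2\Gamma\nu\text{ for all }b\Bigr\}.$$
Call $F$ *regular* if $\kappa(F)\le\kappa_0$, where the constant $\kappa_0\ge\Gamma^2$ is chosen in the next proof.

**Proposition 2.** *Let $p\ge2$, $a\ge\log^{17}n$, and let $n$ be sufficiently large. Suppose that a rule $\delta$ satisfies the following.*

*(a) Off $G$, it agrees with the moving interval method.*

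*(b) On $G$, each of its intervals contains a whole bin.*

*(c) $ED(\delta,F)\le ED_P+n^{-11/5}$ for every regular $F$.*

*Then the rule $\delta^*$ that uses $\delta_{\mathcal P}$ with probability $n^{-1/6}$, and $\delta$ otherwise, is safe.*

*–Proof–*
*Regular $F$.* For $l=1,2$, at least $c\sqrt a/\nu$ bin endpoints $t_l$ satisfy $|F(t_l)-\lambda_l|\le\sqrt a/n$. Fix such a pair. By Stirling's formula, the probability that exactly $n_l$ points of $Z$ lie below $t_l$ for both $l$ is at least $c/a$. Given this, the two bins ending at $t_1,t_2$ each contain more than $B$ points with probability tending to one.

Different pairs give disjoint subsets of $E_0$, so $P_F(E_0)\ge c\nu^{-2}$. By Proposition 1, $\delta_{\mathcal P}$ contributes a gain of at least $cn^{-13/6}\nu^{-2}$ to $\delta^*$. This exceeds $n^{-11/5}$.

*Irregular $F$.* Write $\kappa=\kappa(F)$. If $\kappa=\infty$, then $G$ is null and there is nothing more to prove. Otherwise put $s\triangleq\lfloor\nu/(8\Gamma)\rfloor$. We claim that
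$$P_F(G)\le C^\nu\kappa^{-s}P_F(E_0),\tag{4}$$
with $C$ independent of $\kappa_0$. To prove it, transform each count vector $N\in G$ as follows.

1. Move $s$ points from a bin with the smallest $q_b$ to a bin with the largest $q_b$, and add one new point to the latter. All counts now lie in $[3s,3\Gamma\nu]$.
2. For $j=0,1,2$, take a block of $\lceil25\Gamma^2\rceil$ consecutive bins, starting at the bin that holds rank $\lfloor(n_j+n_{j+1})/2\rfloor$. Let $b^\circ$ maximize $q_b$ over the three blocks, and let $j^\circ$ be its block.
3. Split all bins into consecutive groups $0,1,2$ with target totals $n_1$, $n_2-n_1$, $n+1-n_2$. Build the two groups other than $j^\circ$ from the ends inward, stopping each when it reaches its target. Each overshoots by at most $3\Gamma\nu$. Since $a/\nu\to\infty$, block $j$ lies in group $j$.
4. Move the two excesses from their blocks to $b^\circ$, taking at most $s$ points from any bin.

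The resulting vector $N'$ meets the three targets, and its counts lie in $[2s,9\Gamma\nu]$. Hence $E_0$ occurs whenever $Z$ has counts $N'$.

Moving one point from bin $b$ to bin $b'$ multiplies the multinomial probability by at least $cq_{b'}/q_b$. Adding the new point multiplies it by at least $c$. There are $O(\nu)$ moves, all with $q_{b'}\ge q_b$, so $P(N')\ge C^{-\nu}\kappa^sP(N)$. Only boundedly many coordinates change, so each $N'$ has at most $n^C\le2^\nu$ preimages. This proves (4).

By (b) and (2), the loss of $\delta$ on $G$ is at most $(\Gamma\kappa n)^{\beta+2}$. If $\kappa_0$ is large enough, (a) and (4) give
$$ED(\delta,F)-ED_P\le(\Gamma\kappa n)^{\beta+2}C^\nu\kappa^{-s}P_F(E_0)\le n^{-3}P_F(E_0).$$
The gain contributed by $\delta_{\mathcal P}$ is at least $cn^{-13/6}P_F(E_0)$, which covers this. *Q.E.D.*

Safety always refers to all continuous distributions. The large gains below occur in the class
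$$\mathcal F\triangleq\{F:\ 2/\Gamma\le dF/dF_0\le\Gamma/2\}.$$
Its members are regular, and $P_F(G)\to1$ uniformly over it.

### 2.3 Fixed Number of Intervals

Fix $p$ and $\lambda=(\lambda_1,\dots,\lambda_p)$, and let $\tau_i\triangleq F_0^{-1}(\lambda_i)$. Define
$$\Sigma_{ij}\triangleq\min(\lambda_i,\lambda_j)-\lambda_i\lambda_j,\qquad \|x\|^2\triangleq x^\top\Sigma^{-1}x,\qquad \mu_n(F)\triangleq\sqrt n\,\bigl(\lambda_i-F(\tau_i)\bigr)_{i=1}^p.$$
The Hessian of $L$ at $\lambda$ is $\Sigma^{-1}$. Let $F_{n,\mu}$ be the distribution with $\mu_n(F_{n,\mu})=\mu$ whose density with respect to $F_0$ is constant on each interval cut out by the $\tau_i$. It belongs to $\mathcal F$ for large $n$.

A *minimax risk function* is a function $R\le p$ that is the risk, under the loss $\|\cdot\|^2$, of some estimator of $\mu$ from one observation of $N_p(\mu,\Sigma)$.

**Theorem 2.** *(i) Let $p\ge3$, and let $R$ be any minimax risk function. There are rules $\delta_n$, safe for all large $n$, such that*
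$$2n\,ED(\delta_n,F_n)\to R(\mu)\quad\text{whenever }F_n\in\mathcal F\text{ and }\mu_n(F_n)\to\mu .$$

*(ii) Let $p\ge1$, and let $\delta_n$ be safe for all large $n$. Every subsequence has a further subsequence along which, for some minimax risk function $R$,*
$$\liminf\,2n\,ED(\delta_n,F_{n,\mu})\ge R(\mu)\quad\text{for all }\mu .$$

Part (i) rests on two propositions, both proved in the Appendix. Write $\langle x\rangle\triangleq(1+\|x\|^2)^{1/2}$, and let $R_g$ be the normal risk of the estimator $x+g(x)$.

**Proposition 3.** *For $p\ge3$, every minimax risk function is a locally uniform limit of functions $R_g$, where $g$ is smooth and satisfies*
$$\begin{gathered}R_g<p\ \text{ everywhere},\qquad \operatorname{div}g(x)\le-c\langle x\rangle^{-5/2}\ \text{ outside a ball},\\ \|\nabla^jg(x)\|\le C\langle x\rangle^{-3/2-j}\quad(j=0,1,2).\end{gathered}\tag{5}$$

For such $g$ we define a rule $\delta_g$. Let $\omega$ be an independent uniform variable on $(0,1)$, let $\Lambda\triangleq\log^2n$, and put
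$$Y_i\triangleq\frac{n\lambda_i-\#\{j:X_j\le\tau_i\}}{\sqrt n},\qquad D_i\triangleq\lfloor\sqrt n\,g_i(Y)+\omega\rfloor,$$
$$\psi(x)\triangleq\Bigl(\frac{x}{\Gamma\nu}\Bigr)^{\Lambda}+\Bigl(\frac{\nu}{\Gamma x}\Bigr)^{\Lambda},\qquad \chi\triangleq\Bigl(1+\sum_b\psi(N_b)\Bigr)^{-1}.$$
With probability $\chi1_G$, the rule $\delta_g$ cuts at the points $X_{(n_i+D_i)}$. Otherwise it cuts at the points $X_{(n_i)}$.

**Proposition 4.** *Let $g$ satisfy (5). For large $n$ and every regular $F$,*
$$ED(\delta_g,F)\le ED_P+n^{-9/4}\log^Cn .$$
*Moreover, $2n\,ED(\delta_g,F)-R_g(\mu_n(F))\to0$ uniformly over $F\in\mathcal F$ with $\mu_n(F)$ in any fixed ball.*

*–Proof of Theorem 2–*
(i) By Proposition 3, choose $g^{(k)}$ with $|R_{g^{(k)}}-R|\le1/k$ on the ball of radius $k$. By Propositions 2 and 4, for all large $n$ the rule $\delta_{g^{(k)}}^*$ is safe, and $2n$ times its risk is within $2/k$ of $R(\mu_n(F))$ for $F\in\mathcal F$ with $\|\mu_n(F)\|\le k$. Let $k$ tend to infinity slowly enough with $n$, and use the continuity of $R$.

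(ii) Put $T_n\triangleq\sqrt n(F_0(\hat\xi_i)-\lambda_i)_{i=1}^p$. Since $L(u)\ge c\min(\|u-\lambda\|^2,1)$, safety makes $T_n$ tight under $F_0$. The distributions $F_{n,\mu}$ are local alternatives in a smooth multinomial model with Fisher information $\Sigma^{-1}$. By Prohorov's theorem and Le Cam's third lemma, $T_n$ converges in law under every $\mu$ along a further subsequence.

We now use the asymptotic representation theorem [13, Theorem 7.10]. In a model that is differentiable in quadratic mean with nonsingular information, it says that such limit laws are the laws of a single randomized statistic $T$ in the limiting normal experiment. Here that experiment is $N_p(\mu,\Sigma)$.

We have $\sqrt n(F_{n,\mu}(\hat\xi_i)-\lambda_i)_i=T_n-\mu+o_P(1)$. Fatou's lemma and safety therefore give
$$E_\mu\|T-\mu\|^2\le\liminf\,2n\,ED(\delta_n,F_{n,\mu})\le p .$$
By Jensen's inequality, averaging out the randomization in $T$ gives the required $R$. *Q.E.D.*

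**Corollary 1.** *Safe rules with $\liminf 2n\,ED(\delta_n,F_0)<p$ exist if and only if $p\ge3$. For $p\ge3$, there are safe rules whose risk is $(1+o(1))/n$ at every $F\in\mathcal F$ with $F(\tau_i)=\lambda_i$ for all $i$.*

*–Proof–*
For $p\le2$ the usual estimator of a normal mean is admissible [11], so the only minimax risk function is the constant $p$. For $p\ge3$ the James–Stein estimator [6] is minimax and has $R(0)=2$. *Q.E.D.*

We make two comments.

1. For deciles, the leading term $9/(2n)$ becomes $1/n$ at the reference distribution. If the reference distribution is wrong, however badly, the exact risk is still at most $ED_P$.
2. The fixed interval method has the same leading term $p/(2n)$. However, under $\chi^2$-divergence its relative frequencies are admissible (Olkin and Sobel [7]; compare Gutmann [4]). The Stein effect thus distinguishes the two methods.

### 2.4 Growing Number of Intervals

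When $p$ grows with $n$, no guess of the percentiles is needed.

**Theorem 3.** *Let $k=p+1$ satisfy $\log^{17}n\le k\le n/\log^{17}n$, and let $m_i=1/k$. Let $\hat h\in L^2(F_0)$ be any estimator of $dF/dF_0$ based on the first $\lfloor n/2\rfloor$ observations. There are rules $\delta_n$, safe for all large $n$, such that*
$$ED(\delta_n,F_n)/ED_P\to0$$
*for every sequence $F_n\in\mathcal F$ under which $\int(\hat h-dF_n/dF_0)^2\,dF_0=o_P(k/n)$.*

*–Proof–*
Here $a=n/k$. Project $\hat h$ onto the closed convex set of $F_0$-densities with values in $[1/\Gamma,\Gamma]$. This does not increase its error on $\mathcal F$. Cut the line into intervals $A_0,\dots,A_p$ of equal $\hat h$-probability, and put
$$z_i\triangleq kP_F(A_i),\qquad \mathcal D\triangleq\frac1k\sum_i(z_i-1)^2 .$$
The $F_0$-probability of $A_i$ lies in $[1/(\Gamma k),\Gamma/k]$, so $A_i$ contains many whole bins. For regular $F$ it follows that $c\le z_i\le C$, and hence that this partition has loss at most $C_1\mathcal D$.

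Let $L_P$ be the loss of the moving interval method. Its true interval probabilities $\hat m_i$ are normalized independent gamma variables with shapes $a+O(1)$. The ratios $\hat m_{2j}/\hat m_{2j+1}$ are therefore independent, and each exceeds $1+a^{-1/2}$ with probability at least $c$. Each such exceedance contributes at least $c/(ka)$ to $L_P$. Using also (2) and Minkowski's inequality for the second moment, we get
$$P(L_P<c_1/a)\le e^{-ck},\qquad EL_P^2\le C/a^2 .\tag{6}$$
Put $\varepsilon\triangleq c_1/(2C_1)$.

We estimate $\mathcal D$ by a median of collision statistics (cf. [3]). Split the unused observations into $\lceil\log^2n\rceil$ groups of size $n'\asymp n/\log^2n$. In each group, compute $k$ times the fraction of pairs that fall in a common $A_i$, minus one. Given $\hat h$, this statistic has mean $\mathcal D$. For regular $F$, the variance formula for $U$-statistics bounds its variance by
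$$C\Bigl(\frac{\mathcal D}{n'}+\frac{k}{n'^2}\Bigr)\le\frac{C\log^4n}{k}\Bigl(\mathcal D+\frac\varepsilon a\Bigr)^2 .$$
By the inequalities of Chebyshev and Hoeffding, the median $\hat{\mathcal D}$ over the groups satisfies
$$|\hat{\mathcal D}-\mathcal D|\le(\mathcal D+\varepsilon/a)/4\tag{7}$$
except with probability $e^{-c\log^2n}$.

Let $\delta$ use the $A_i$ if $G$ occurs and $\hat{\mathcal D}\le\varepsilon/a$, and use the moving interval method otherwise. Under (7), the $A_i$ are used only if $\mathcal D\le2\varepsilon/a$, and then their loss is at most $c_1/a$. Their loss is bounded in any case for regular $F$. By (6), Proposition 2 applies, so $\delta_n\triangleq\delta^*$ is safe.

For $F\in\mathcal F$, the Cauchy–Schwarz inequality gives $\mathcal D\le\Gamma\int(\hat h-dF/dF_0)^2dF_0$. Under $F_n$ we thus have $a\mathcal D\to0$ in probability, and $\delta$ uses the $A_i$ with probability tending to one. By (6) and (7),
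$$ED(\delta_n,F_n)\le C_1E\min(\mathcal D,2\varepsilon/a)+o(1/a)=o(1/a),$$
whereas $ED_P\ge c/a$. *Q.E.D.*

For example, let $F_0$ be uniform on $[0,1]$, and let $\hat h$ be the histogram with $\lceil n^{1/3}\rceil$ equal bins. Its squared error is $O_P(n^{-2/3})$ at each Lipschitz density. With $\lfloor\sqrt n\rfloor$ intervals, Theorem 3 gives a rule that is never worse than sample quantiles, and whose relative risk tends to zero at every Lipschitz density in $\mathcal F$.

We have not computed the sample sizes required by the three theorems. Those given by our proofs are very large, and the rules are not tuned for practice. Exact admissibility for $p=1$ is not treated here.

## 3 Appendix

### –Proof of Proposition 1–

**Step 1: reduction to one pair of bins.** On $E_y$, the points $Z_{(K_1)}$ and $Z_{(K_2)}$ lie in two distinct bins, with finite right endpoints $t_1<t_2$. We prove the inequality for each pair of bins and then sum. So let $E_y$ now include the requirement that these bins are a given pair.

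The points $t_1,t_2$ split the line into three parts, with probabilities $Q_0,Q_1,Q_2$. The event $E_y$ says that the parts contain
$$(k_0,k_1,k_2)=(K_1,\ K_2-K_1,\ n+1-K_2)$$
points, and that each of the two bins contains more than $B$ points. We may assume that the parts and the two bins have positive probability, since otherwise every $E_y$ is null. Put
$$(\bar m_0,\bar m_1,\bar m_2)\triangleq(m_0,m_1,1-\lambda_2),\qquad z_l\triangleq\frac{Q_l}{\bar m_l},\qquad \theta_i\triangleq\log\frac{z_{i-1}}{z_i},\qquad r\triangleq\max_{i=1,2}|\theta_i| .$$
Since $\sum\bar m_lz_l=1$, we have $e^{-2r}\le z_l\le e^{2r}$.

For every $\eta\in(0,1]$ and $k>B$,
$$1\le\frac{P(\mathrm{Bin}(k+1,\eta)>B)}{P(\mathrm{Bin}(k,\eta)>B)}\le\frac{k+1}{k-B},\tag{8}$$
because deleting a random trial spares $B+1$ given successes with probability $(k-B)/(k+1)$. Since $k_l=n\bar m_l+O(1)$, (8) and the multinomial formula give, uniformly in $F$ and the bins,
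$$P(E_y)=P(E_0)\,e^{y\cdot\theta}\,(1+O(1/a)).$$

Write the change of loss as an integral of $\partial L/\partial u_i$ over one spacing, and apply (3). The given pair contributes $P(E_0)\,T/((n+1)\|\rho\|)$ to $ED(\delta_{\mathcal P},F)-ED_P$, where
$$T=\sum_{i,y}\rho_i(y)\,e^{y\cdot\theta}\,(1+O(1/a))\,I_i(y),\qquad I_i(y)\triangleq E[f'(\hat z_{i-1})-f'(\hat z_i)\mid E_y].$$
Here $\hat z_l\triangleq(V_{l+1}-V_l)/m_l$ and $V_l\triangleq F(Z_{(j_l)})$, with $V_0=0$ and $V_{p+1}=1$. The ranks are $j_l=n_l$ for $l<i$, $j_i=j$, and $j_l=n_l+1$ for $l>i$.

It suffices to prove
$$\limsup\,aT\le-1/2\tag{9}$$
along every sequence of problems with $a\to\infty$ and with $\beta,\Gamma$ fixed. Passing to a subsequence, we may assume that $r$ converges in $[0,\infty]$. All expectations below are conditional on $E_y$.

**Step 2: the conditional law.** The points in part $l$ divide it into $k_l+1$ gaps. As fractions of $Q_l$, the gap probabilities form three independent families of uniform spacings. For $l=0,1$, the family is conditioned on the sum of its last $B+1$ members being less than $\eta_l$, the fraction of $Q_l$ in the last bin of that part.

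These last gaps remain exchangeable, and their sum becomes stochastically smaller. The proportions of the other gaps among themselves are unaffected. By the beta–binomial identity, the conditioning multiplies the mean of each last gap by
$$\frac{P(\mathrm{Bin}(k_l+1,\eta_l)>B+1)}{P(\mathrm{Bin}(k_l,\eta_l)>B)}=\sigma_{l+1}\,(1+O(1/a)).$$
Here $\sigma_{l+1}\in[0,1]$ is the value of the ratio at $y=0$, and we used (8) with $B$ and with $B+1$.

For $l=1,2$, at most $B$ gaps separate $V_l$ from $F(t_l)$. Hence $(\hat z_0,\hat z_1,\hat z_2)^\top=\mathbf A z$ for a nonnegative random matrix $\mathbf A$, and beta moments give, for every fixed $s$,
$$E\|\mathbf A-\mathbf I\|^s=O(a^{-s/2}),\qquad E\,\mathbf A_{ll}^{-s}=O(1),\qquad E\mathbf A=\mathbf I+O(1/a).\tag{10}$$
The rows $0$ and $1$ of $\mathbf A-\mathbf I$ have $s$th moments $O(a^{-s})$. All these bounds are uniform in $F$ and the bins.

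**Step 3: the leading term.** Put $\gamma_i\triangleq f'(z_{i-1})-f'(z_i)$ and $\beta'\triangleq2\beta+2$. By (2), $\gamma_i$ equals $\theta_i$ times a factor in $[e^{-\beta'r},e^{\beta'r}]$. With $u=\theta_1-\theta_2$,
$$\Phi\triangleq\sum_{i,y}\rho_i(y)e^{y\cdot\theta}\gamma_i=\Bigl(2\sinh2u-\frac2H\sinh2Hu\Bigr)\gamma_1-e^{\theta_2}S(\theta_1)\gamma_1-e^{-\theta_1}S(\theta_2)\gamma_2,$$
where $S(x)\triangleq\frac2M\sinh(Mx)(\cosh Mx-1)$.

The bracket is at most $22H^2r^3e^{4Hr}$ in absolute value. Both products $S(\theta_i)\gamma_i$ are nonnegative, and $S(r)\ge c_0M^2r^3e^{Mr}$ for an absolute constant $c_0>0$. Given $H$, choose $M$ with
$$M\ge4H+2\beta'+1,\qquad c_0M^2\ge22H^2+1 .$$
Then
$$\Phi\le r^4\bigl(22H^2e^{(4H+\beta')r}-c_0M^2e^{(M-\beta'-1)r}\bigr)\le-r^4 .$$

For bounded $r$, Taylor's formula with (1), (2) and (10) gives $I_i(y)=\gamma_i+O(1/a)$. Thus $T\le-r^4+O(1/a)$. This proves (9) when $r$ has a finite positive limit.

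**Step 4: the case $r\to0$.** Since $\Phi\le0$ and $\gamma_i\to0$,
$$aT\le\sum_{i,y}\rho_i(y)\,a\,(I_i(y)-\gamma_i)+o(1).\tag{11}$$
Counting gaps gives $nE[V_l-F(t_l)]=\ell_l+e_l+o(1)$ for $l=1,2$, where
$$(\ell_l,e_l)\triangleq\begin{cases}(-y_l,\ \ j_l-n_l)&\text{if }y_l<0,\\(-\sigma_ly_l,\ \ -\sigma_l(n_l+1-j_l))&\text{if }y_l>0.\end{cases}$$
In particular $|e_l|\le1$. We also have $E[V_3-F(t_2)]=Q_2(n_3+1-K_2)/(n+2-K_2)$.

Expand $f'(\hat z_l)$ to first order at $z_l$. The expected remainder is $O(a^{-2})$ for $l=0,1$. For $l=2$ it is at most $(C+o(1))/a$ with $C$ independent of $H$ and $M$, because a bounded change in the beta parameters does not affect the leading central moments. Therefore
$$\begin{aligned}
a(I_1-\gamma_1)&=\Bigl(1+\frac{m_1}{m_0}\Bigr)\ell_1-\ell_2+\Bigl[\Bigl(1+\frac{m_1}{m_0}\Bigr)e_1-e_2\Bigr]+o(1),\\
a(I_2-\gamma_2)&=-\ell_1+\Bigl(1+\frac{m_1}{m_2}\Bigr)\ell_2+\frac{m_1}{m_2}\Bigl(1-\frac{m_2}{\bar m_2}\Bigr)y_2+[e_3]+o(1).
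\end{aligned}$$
Here $e_3$ collects the remaining terms. Both square brackets are bounded by a constant $C_0(\beta,\Gamma)$ that does not depend on $H$ or $M$.

The weights satisfy
$$\sum_{y_l>0}\rho_i(y)y_l=\sum_{y_l<0}\rho_i(y)y_l=0\qquad(i,l\in\{1,2\}).$$
Hence only the square brackets survive in (11). At $y=(2,-2)$ we have $e_1=0$ and $e_2=1$, which contributes $-1$. At $y=(-2,2)$ we have $e_1=e_2=0$. The other weights have total absolute value at most $8/H$. Choosing $H\ge16C_0$ proves (9) in this case.

**Step 5: the case $r\to\infty$.** By (2) and (10), $|I_i(y)|\le Ce^{\beta'r}$ for every term of $T$. Call a term *extreme* if $|\theta_i|>r/2$ and $y_i=2M\operatorname{sgn}\theta_i$. Every other term has $y\cdot\theta\le(M+1)r$. At least one extreme term has $y\cdot\theta\ge(2M-1)r$.

Consider an extreme term with $\theta_i>0$, so that $\rho_i(y)<0$. The other of the first two cuts lies between $t_1$ and $t_2$. Hence $\hat z_{i-1}$ and $\hat z_i$ involve only $z_{i-1}$ and $z_i$. By (10), $\hat z_{i-1}/z_{i-1}\to1$ and $\hat z_i/z_{i-1}\to0$ in probability. Now
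$$f'(\hat z_{i-1})-f'(\hat z_i)=z_{i-1}f''(z_{i-1})\int_{\hat z_i/z_{i-1}}^{\hat z_{i-1}/z_{i-1}}\frac{f''(z_{i-1}v)}{f''(z_{i-1})}\,dv .$$
With probability tending to one, the integral is at least $\int_{1/4}^{1/2}v^\beta dv$. Its negative part is bounded by a fixed power of $C(\|\mathbf A\|+1/\mathbf A_{i-1,i-1})$, and so is bounded in $L^2$. It follows that $\rho_i(y)I_i(y)\le-ce^{-\beta'r}$. The same holds for $\theta_i<0$, with the roles of $i-1$ and $i$ exchanged.

Consequently
$$T\le-ce^{(2M-1-\beta')r}+Ce^{(M+1+\beta')r}\to-\infty .$$
This completes the proof of (9). *Q.E.D.*

### –Proof of Proposition 3–

A linear change of variables reduces the problem to $\Sigma=I$. Let $R=R_{g_0}\le p$. Write the observation as $x=\mu+\zeta$, with $\zeta$ standard normal.

Since $E\|g_0(x)\|^2\le4p$ for all $\mu$, the $L^2$ norms of $g_0$ on unit balls are bounded. Convolution with a smooth, compactly supported probability density therefore gives a bounded smooth $g_1$. Translation invariance and Jensen's inequality give $R_{g_1}\le p$. As the support shrinks, $R_{g_1}\to R$ locally uniformly. It remains to approximate a fixed $g_1$.

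We use a logarithmic cutoff, as in admissibility arguments (cf. Brown [1]). Let $0<\eta\le\varepsilon<1$. Since $\int^\infty dr/r=\infty$, there is a smooth, compactly supported $\varphi$ with
$$0\le\varphi\le1,\qquad \varphi(0)=1,\qquad \|\nabla\varphi(x)\|\le\eta/\langle x\rangle .$$
Put $h\triangleq(1-\varepsilon)\varphi^2$ and $g_2\triangleq hg_1$. Let $e\triangleq|\varphi(x)-\varphi(\mu)|$, so that $e\le C\eta\langle\zeta\rangle^2/\langle\mu\rangle$. Subtracting the nonpositive number $h(\mu)(R_{g_1}(\mu)-p)$ gives
$$\begin{aligned}
R_{g_2}(\mu)-p&\le E\bigl[(h(x)^2-h(\mu))\|g_1\|^2+2(h(x)-h(\mu))\,g_1\cdot\zeta\bigr]\\
&\le E\bigl[-\varepsilon(1-\varepsilon)\varphi(\mu)^2\|g_1\|^2+(2\varphi(\mu)e+e^2)\,\|g_1\|\,(\|g_1\|+2\|\zeta\|)\bigr]\\
&\le C_\varepsilon\,\eta^2\langle\mu\rangle^{-2}.
\end{aligned}$$
The last step completes the square in $\varphi(\mu)\|g_1\|$. Also, $R_{g_2}-p$ decays faster than any power of $\|\mu\|$, because $g_2$ has compact support.

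For $s\ge1$ put $v(x)\triangleq\langle x\rangle^{-2}\langle x/s\rangle^{-1/2}$ and $g_3(x)\triangleq-xv(x)/2$. Then
$$\operatorname{div}g_3\le-(p-\tfrac52)v/2\le-v/4,\qquad \|g_3\|^2\le v/4 .$$
Stein's identity [12], namely $R_g-p=E[2\operatorname{div}g+\|g\|^2]$, gives $R_{g_3}(\mu)-p\le-cv(\mu)$ with $c$ independent of $s$.

Take $g\triangleq(1-\varepsilon)g_2+\varepsilon g_3$. First choose $\eta$ so that $C_\varepsilon\eta^2<\varepsilon c/2$. Then choose $s$ so large that $R_{g_2}(\mu)-p<\varepsilon c\langle\mu\rangle^{-5/2}$ for $\|\mu\|>s$. We have $v\ge\langle\cdot\rangle^{-2}/2$ on the ball of radius $s$, and $v\ge\langle\cdot\rangle^{-5/2}$ everywhere. By convexity, $R_g<p$ everywhere.

The rest of (5) holds because $g=\varepsilon g_3$ outside a ball. Finally, $g\to g_1$ boundedly and locally uniformly as $\varepsilon\to0$, so $R_g\to R_{g_1}$ locally uniformly. *Q.E.D.*

### –Proof of Proposition 4–

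All estimates are uniform over regular $F$. The symbol $\tilde O$ hides powers of $\log n$. We omit additive terms that are $O(n^{-A})$ for every $A$, and call them negligible. Put
$$\mu\triangleq\mu_n(F),\qquad w\triangleq\langle\mu\rangle^{-3/2},\qquad \mathcal E\triangleq2n\,(ED(\delta_g,F)-ED_P),$$
$$W_i\triangleq\sqrt n\,(U_{(n_i)}-\lambda_i),\qquad \Delta_i\triangleq\sqrt n\,(U_{(n_i+D_i)}-U_{(n_i)}).$$

**Step 1: a good event.** By Bernstein's inequality, outside an event of negligible probability,
$$|N_b-nq_b|\le\sqrt\nu\log n,\qquad \|Y-\mu\|\le\log n,\qquad \Bigl|U_{(j)}-U_{(j')}-\frac{j-j'}n\Bigr|\le\frac{|j-j'|^{1/2}\log^2n}{n}\tag{12}$$
for all $b,j,j'$. By (3), the same holds simultaneously for all the samples $Z^j$.

The losses on $G$, and all other quantities used below, are polynomially bounded. We may therefore ignore the exceptional event. Off $G$ we have $\chi\le2^{-\Lambda}$, so on the good event we may also replace $\chi1_G$ by $\chi$.

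Put $\chi_F\triangleq(1+\sum_b\psi(nq_b))^{-1}$. Since $nq_b\asymp\nu$ and $\Lambda\log n/\sqrt\nu\to0$, (12) gives $\psi(N_b)=\psi(nq_b)(1+o(1))$ for all $b$. Thus
$$\chi=\chi_F\,(1+o(1)).$$

For $x$ in bin $b$, put $\pi(x)\triangleq\chi_F\psi(nq_b)$. The samples $Z^j$ and $X$ differ in at most two bin counts, so
$$|\chi(Z^j)-\chi(X)|\le C\chi_F\bigl(\pi(Z_{(j)})+\pi(Z_{n+1})\bigr).\tag{13}$$
The values of $\pi$ on the bins sum to at most one, and $q_b=\tilde O(1/n)$. If $j/n$ stays away from $0$ and $1$, the density of $F(Z_{(j)})$ is $O(\sqrt n)$. Hence
$$\frac1{n+1}\sum_jE\pi(Z_{(j)})=E\pi(Z_{n+1})=\tilde O(n^{-1}),\qquad E\pi(Z_{(j)})=\tilde O(n^{-1/2})\ \text{ for such }j.\tag{14}$$

**Step 2: bounded $\mu$.** Apply (12) to the ranks $n_i$, $n_i+D_i$ and $\#\{j:X_j\le\tau_i\}$. This gives
$$W=Y-\mu+\tilde O(n^{-1/4}),\qquad \Delta=g(Y)+\tilde O(n^{-1/4}).$$
The change of loss, multiplied by $2n$, is $\|W+\Delta\|^2-\|W\|^2+o(1)$. The vector $Y-\mu$ is asymptotically $N_p(0,\Sigma)$ and has bounded moments of all orders. Therefore, uniformly for $\mu$ in any fixed ball,
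$$\mathcal E=\chi_F\,(R_g(\mu)-p+o(1)).\tag{15}$$
The right side is negative for large $n$. On $\mathcal F$ we have $\chi_F\to1$ uniformly, so (15) also proves the second assertion.

**Step 3: expansion for general $\mu$.** Fix $i$ and write $d=\sqrt n\,g_i(Y)$. Random rounding gives $E_\omega|D_i|=|d|$ and $E_\omega D_i^2\le d^2+|d|$. On the good event, $\|g(Y)\|=\tilde O(w)$, and the gradient of $L$ at $(U_{(n_l)})_l$ is $n^{-1/2}\Sigma^{-1}W+\tilde O(1/n)$. Taylor's formula and (12) yield
$$\mathcal E\le2E[\chi\,W^\top\Sigma^{-1}\Delta]+C\chi_FE\|g(Y)\|^2+\chi_F\tilde O(w/\sqrt n).\tag{16}$$

We next replace $\Delta$ by $g(Y)$. Let $c_j(d)\triangleq\int_{n_i}^{n_i+d}1_{(j-1,j]}(x)\,dx$, so that $\sum_jc_j(d)=d$. Then $E_\omega\Delta_i=\sqrt n\sum_jc_j(d)(U_{(j)}-U_{(j-1)})$, and (3) gives
$$E[\chi W_l\Delta_i]=\frac{\sqrt n}{n+1}\,E\sum_j\chi(Z^j)\,W_l(Z^j)\,c_j(d(Z^j)).$$
On the good event, all values of $|d|$ are at most a deterministic $\bar d=\tilde O(\sqrt n\,w)$. So $|c_j(d)|\le|c_j(\bar d)|+|c_j(-\bar d)|$, and these bounds sum to $2\bar d$. Replace $Z^j$ by $X$ in the three factors in turn.

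- The change in $\chi$ is controlled by (13) and (14).
- The change in $W_l$ is $\tilde O(n^{-1/2})$, by the bound on single spacings in (12).
- The change in $d$ is $\tilde O(w)$ by (5), and $\sum_j|c_j(d(Z^j))-c_j(d(X))|\le2\max_j|d(Z^j)-d(X)|$.

Each replacement costs $\chi_F\tilde O(w/\sqrt n)$. Hence
$$E[\chi W_l\Delta_i]=E[\chi W_l\,g_i(Y)]+\chi_F\tilde O(w/\sqrt n).\tag{17}$$

**Step 4: a distribution-free Stein identity.** Put $\alpha_j\triangleq1\{j\le n_l\}-n_l/(n+1)$. Then $\sum_j\alpha_j=0$ and
$$W_l=\sqrt n\sum_j\alpha_j(U_{(j)}-U_{(j-1)})+O(n^{-1/2}).$$
With $\phi\triangleq\chi\,g_i(Y)$, identity (3) gives
$$E[W_l\phi]=\frac{\sqrt n}{n+1}\,E\sum_j\alpha_j\bigl(\phi(Z^j)-\phi(X)\bigr)+\chi_F\tilde O(w/\sqrt n).$$
By (13) and (14), the change in $\chi$ again contributes $\chi_F\tilde O(w/\sqrt n)$.

For the change in $g_i$, use Taylor's formula with
$$Y_k(Z^j)-Y_k(X)=n^{-1/2}\bigl(1\{Z_{(j)}\le\tau_k\}-1\{Z_{n+1}\le\tau_k\}\bigr).$$
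The remainder is $\tilde O(w/n)$. The second indicator drops out because $\sum_j\alpha_j=0$. If $T_k$ points of $Z$ lie below $\tau_k$, then
$$\frac1{n+1}\sum_j\alpha_j1\{Z_{(j)}\le\tau_k\}=\frac{\min(n_l,T_k)}{n+1}-\frac{n_lT_k}{(n+1)^2}=\Sigma_{lk}+O\bigl(\langle Y\rangle/\sqrt n\bigr).$$
Since $\langle Y\rangle\|\nabla g(Y)\|=\tilde O(w)$, we obtain
$$E[\chi W_l\,g_i(Y)]=\sum_k\Sigma_{lk}\,E[\chi\,\partial_kg_i(Y)]+\chi_F\tilde O(w/\sqrt n).\tag{18}$$

**Step 5: large $\mu$.** Combining (16), (17) and (18) gives
$$\mathcal E\le2E[\chi\operatorname{div}g(Y)]+C\chi_FE\|g(Y)\|^2+\chi_F\tilde O(w/\sqrt n).$$
All moments of $Y-\mu$ are bounded uniformly in $F$. By (5), once $\|\mu\|$ exceeds a large constant,
$$E\operatorname{div}g(Y)\le-c\langle\mu\rangle^{-5/2},\qquad E|\operatorname{div}g(Y)|\le C\langle\mu\rangle^{-5/2},\qquad E\|g(Y)\|^2\le C\langle\mu\rangle^{-3}.$$
Since $\chi=\chi_F(1+o(1))$, it follows that outside a fixed ball
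$$\mathcal E\le\chi_F\bigl(-c\langle\mu\rangle^{-5/2}+\langle\mu\rangle^{-3/2}\,n^{-1/2}\log^Cn\bigr).$$
The bracket is positive only when $\langle\mu\rangle\ge c\sqrt n/\log^Cn$, and there it is $\tilde O(n^{-5/4})$. Together with (15) inside the ball, this proves the first assertion. *Q.E.D.*
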